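# On the Hardness of Improving Spectral Solutions into Small Valid Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral algorithms describe a latent variable model with few states, but the parameters they return can be negative. A natural remedy is a second stage that moves these parameters toward the valid set. We show that no efficient second stage works in general, even for two views and exact moments. Given the distribution of a valid model with $n$ symbols and $k=n^{o(1)}$ hidden states, it is hard to find a valid model with $n/k$ states and $\ell_1$ error $1/k$. The exponent of $n$ is optimal, since $n$ states always suffice. The problem remains hard if the output may lie far outside the valid set, with total absolute weight exceeding every power of $\log n$. Hardness for polynomial time assumes only that 3SAT with $m$ clauses has no randomized algorithm running in time $2^{m^{1/2+\alpha}}$, for some $\alpha>0$. The result extends to three-view models whose signed decomposition is unique and known, and to hidden Markov models.

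## 1 INTRODUCTION & RELATED WORK

The method of moments reduces the learning of multi-view models and hidden Markov models (HMMs) to linear algebra (Hsu et al., 2009; Anandkumar et al., 2012). Linear algebra does not respect signs. Its output may therefore reproduce the data well and still fail to be a probability model, and projecting it onto the valid set can destroy the fit (Balle et al., 2014).

Shaban et al. (2015) proposed to start at the unmodified spectral solution and approach the valid set from outside, using an exterior point method. They proved that the limit is nearly valid, but gave no guarantee on its fit. Lu et al. (2026) take a related approach to nonnegative matrix factorization. This leaves a basic question. If a small valid model exists, and we hold a signed model of the same distribution, can we efficiently find a small valid model that fits?

With the number of states held fixed, the answer is known to be no. Exact nonnegative factorization is NP-hard (Vavasis, 2009; see also Arora et al., 2012), and so is optimal least-squares factorization with two factors (Vandaele, 2026). Minimizing probabilistic automata and positive realizations is hard as well (Kiefer and Wachter, 2014; Liu, 2026). Large inapproximability factors are known for the related biclique cover problem (Chalermsook et al., 2014), and exact nonnegative rank is tied to circuit size (Hrubeš, 2020).

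However, a learner needs neither the exact distribution nor the minimum number of states. It would be content with error $\epsilon$ and $\mathrm{poly}(k/\epsilon)$ states. Hardness of exact factorization, however large the gap, does not exclude this, because it may rest on entries of total probability $n^{-\Omega(1)}$. An exterior point method has a third freedom, since its output need only be nearly valid. We prove a lower bound that allows all three relaxations at once, with an optimal exponent for the number of states. To our knowledge, the published results above do not exclude even $\mathrm{poly}(k/\epsilon)$ states in polynomial time.

### 1.1 EXTERIOR POINTS AND THEIR MASS

A *signed $l$-view model* with $K$ states consists of arbitrary real weights $w_h$ and vectors $\boldsymbol u_h^1,\dots,\boldsymbol u_h^l$ for $h\le K$. It represents the tensor $\sum_h w_h\,\boldsymbol u_h^1\otimes\cdots\otimes\boldsymbol u_h^l$. Its *error* is the entrywise $\ell_1$ distance from this tensor to the target distribution, and its *mass* is

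$$\sum_h |w_h|\prod_t\|\boldsymbol u_h^t\|_1 .$$

The model is *valid* if $\boldsymbol w$ and every $\boldsymbol u_h^t$ are probability vectors. A valid model has mass 1.

The penalties of Shaban et al. (2015) control the mass. Suppose the negative parameters have total absolute value at most $\tau$, and each vector sums to within $\tau$ of 1. Then the mass is at most $(1+3\tau)^{l+1}$.

Two kinds of solution are easy to obtain.

**Proposition 1.** *Let $\boldsymbol P\in\mathbb R^{n\times n}$ have a valid two-view model with $k$ states. The rows of $\boldsymbol P$ give an exact valid model with at most $n$ states. One singular value decomposition (SVD) gives an exact signed model with at most $k$ states and mass at most $k$.*

*Proof.* For the first model, let the hidden state be the row index. For the second, discard zero rows and columns, and let $\boldsymbol\mu,\boldsymbol\nu$ be the marginals. The matrix $\operatorname{diag}(\boldsymbol\mu)^{-1/2}\boldsymbol P\operatorname{diag}(\boldsymbol\nu)^{-1/2}$ has rank at most $k$. By Cauchy–Schwarz, its singular values are at most 1, and every unit vector $\boldsymbol y$ has $\|\operatorname{diag}(\boldsymbol\mu)^{1/2}\boldsymbol y\|_1\le1$. The same holds for $\boldsymbol\nu$. Undoing the scaling in the SVD gives the model. □

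### 1.2 THE MAIN RESULT

We show that no efficient algorithm combines the advantages of these two solutions. For a function $k=n^{o(1)}$ and a constant $c>0$, it is hard to distinguish the following cases:

- $\boldsymbol P$ is exactly a valid model with $k$ states.
- Every signed model with at most $n/k$ states and error at most $1/k$ has mass greater than $2^{(\log n)^c}$.

Theorem 7 gives the reduction, and Corollaries 8 and 9 give its consequences for learning.

The proof has three steps. First, we mask a satisfying assignment of a formula so that certain moments of it can be computed without knowing it. This follows locally simulatable proofs (Dwork et al., 1992) and their use in reductions (Feige and Kilian, 1998; Broadbent and Grilo, 2020).

Second, we build a linear map that nearly preserves some product vectors if the formula is satisfiable, and shrinks all of them otherwise. Gaps of this type are known from quantum complexity (Aaronson et al., 2009; Harrow and Montanaro, 2013; Barak et al., 2012). Our version is compatible with the masking. It uses birthday repetition (Aaronson et al., 2014) and the biclique counting argument of Manurangsi (2017).

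The third step is the main new ingredient. We link many copies of the map in a chain and apply the result to random sign vectors. For a satisfiable formula, each link multiplies the correlation available to a hidden state by a constant larger than 1. For an unsatisfiable formula, the output has light tails in every direction. A hidden state can then create a large correlation only by concentrating on very few symbols, so almost $n$ states are needed.

### 1.3 BASICS AND NOTATION

Vectors and matrices are boldface, and tensors are calligraphic. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Logarithms are base 2. A *random sign vector* has independent uniform $\pm1$ entries. Inputs and outputs of algorithms are rational.

Our time bounds use the randomized form of the Almost-Exponential Time Hypothesis, proposed in the 2026 revision of Manurangsi (2017).

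**Hypothesis (Almost-ETH).** *For every $\gamma>0$, no bounded-error randomized algorithm decides 3SAT with $m$ clauses in time $O(2^{m^{1-\gamma}})$.*

We also use the PCP theorem with nearly linear size.

**Proposition 2.** (Dinur, 2007) *There are constants $\varepsilon,\Delta>0$ and a polynomial-time map from 3SAT formulas with $m_0$ clauses to 3SAT formulas with $m=O(m_0\operatorname{polylog}m_0)$ clauses, in which each variable occurs in at most $\Delta$ clauses. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment violates at least $\varepsilon m$ clauses of its image.*

Fix such an image formula. By repeating literals and deleting unused variables, assume each clause has three literals and each variable occurs. Fix a constant $\delta\in(0,1/10]$. Let $\theta$ be a power of $1/2$ with $\theta^2=\Theta(m^{-1/2+\delta})$, and set

$$s=\theta^2m\log m,\qquad d=\lceil m^\delta\rceil,\qquad k=2^{\lceil m^{1/2+3\delta}\rceil}. \tag{1}$$

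Throughout, $m$ is sufficiently large, and implied constants depend only on $\varepsilon,\Delta,\delta$. All remaining proofs are in the Appendix.

## 2 ENCODING FORMULAS VIA LOW-ORDER MOMENTS

### 2.1 MASKED CONSTRAINTS

Let $B=73$, and compute with bits modulo 2. Write variable $i$ as a sum of *shares* $\xi_{i,1}+\dots+\xi_{i,B}$. Suppose clause $e$ has variables $i_1,i_2,i_3$, and let $b_t=1$ if its $t$-th literal is positive and $b_t=0$ otherwise. For $J=(j_1,j_2,j_3)\in[B]^3$, define

$$\pi_{e,J}=\prod_{t=1}^3\big(\xi_{i_t,j_t}+b_t\mathbf 1[j_t=1]\big).$$

The clause is satisfied exactly when $\sum_J\pi_{e,J}=0$. Equivalently, there is a $B\times B^3$ binary table whose rows sum to 0 and whose column $J$ sums to $\pi_{e,J}$.

We store these bits in *cells*.

- A *left cell* $(e,J)$ is labeled by the three shares in $\pi_{e,J}$, together with a column whose sum is the resulting value of $\pi_{e,J}$.
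- A *right cell* is labeled either by one share, or by one row of one table, required to sum to 0.

A left label and a right label *conflict* if they disagree on a common bit. Each side has $\Theta(m)$ cells, and each cell has at most $q=O(1)$ possible labels. A *partial labeling* may leave cells blank.

The cells of a clause are its rows, its columns, and the share cells of its variables. The *neighborhood* of a variable consists of the cells of all clauses containing it. A set of cells is *$t$-sparse* if it has at most $t$ cells in each neighborhood.

Given a satisfying assignment, draw the shares uniformly subject to their sums. Then draw the tables independently and uniformly subject to their row and column sums. We call the result $\sigma$ an *honest labeling*. It has no conflicts.

**Lemma 3.**

a. *If the formula is unsatisfiable, every conflict-free partial labeling leaves at least $\varepsilon m/\Delta$ cells blank.*

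b. *To every 24-sparse set $S$ one can assign a distribution on its labelings, with probabilities computable from the formula in time $2^{O(|S|)}\mathrm{poly}(m)$. For every satisfying assignment, this is the distribution of the honest labeling on $S$.*

### 2.2 PRODUCT VECTORS

Call a partial labeling $X$ of one side *admissible* if its labeled cells form a 2-sparse set of size $|X|\le s$. Let $L$ and $R$ be the Euclidean spaces with coordinates indexed by the admissible labelings of the left and right sides. For an honest labeling $\sigma$, define $\boldsymbol u_\sigma\in L$ by

$$\boldsymbol u_\sigma(X)=c_L\,\theta^{|X|}\,\mathbf 1[\sigma\text{ extends }X]. \tag{2}$$

Its norm does not depend on $\sigma$. Choose the rational number $c_L>0$ so that this norm lies in $[1-2^{-m},1]$. Define $\boldsymbol v_\sigma\in R$ in the same way.

The space indexed by *all* partial labelings of one side is a tensor product over cells. In the factor of each cell, take the hyperplane

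$$\Big\{\boldsymbol y:\ \theta\,\boldsymbol y(\text{blank})=\sum_{\text{labels }a}\boldsymbol y(a)\Big\}. \tag{3}$$

Let $V_L$ and $V_R$ be the tensor products of these hyperplanes. Let $\boldsymbol\Pi_L$ and $\boldsymbol\Pi_R$ be the principal submatrices, on admissible coordinates, of the orthogonal projectors onto $V_L$ and $V_R$. Let $\boldsymbol D$ be the diagonal projector on $L\otimes R$ that keeps the conflict-free pairs. Put

$$\boldsymbol\Phi=\boldsymbol D(\boldsymbol\Pi_L\otimes\boldsymbol\Pi_R).$$

This rational matrix has norm at most 1, and each entry is computable in time $\mathrm{poly}(m)$.

**Lemma 4.**

a. *Every honest labeling satisfies $\langle\boldsymbol u_\sigma\otimes\boldsymbol v_\sigma,\boldsymbol\Phi(\boldsymbol u_\sigma\otimes\boldsymbol v_\sigma)\rangle\ge0.99$. All entries of $\boldsymbol u_\sigma$ and $\boldsymbol v_\sigma$ are at most $e^{-\Omega(\theta^2m)}$.*

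b. *If the formula is unsatisfiable, then $\|\boldsymbol\Phi(\boldsymbol u\otimes\boldsymbol v)\|\le\lambda\|\boldsymbol u\|\|\boldsymbol v\|$ for all $\boldsymbol u\in L$ and $\boldsymbol v\in R$, where $\lambda=e^{-\Omega(m^{2\delta})}$.*

### 2.3 A CHAIN WITH LIGHT TAILS

Let $E=(L\otimes R)^{\otimes d}$ and $\boldsymbol\Psi=\boldsymbol\Phi^{\otimes d}$. The dimension $N$ of $E$ satisfies $\log N=O(ds\log m)$, so

$$N=k^{o(1)}. \tag{4}$$

Without changing their order, regroup the $2d$ factors of $E$ into $d+1$ *blocks*:

$$E_0=L,\qquad E_1=\dots=E_{d-1}=R\otimes L,\qquad E_d=R.$$

The $j$-th copy of $\boldsymbol\Phi$ now links blocks $j-1$ and $j$. For independent random sign vectors $\boldsymbol x_i\in E_i$, write $\boldsymbol x=(\boldsymbol x_0,\dots,\boldsymbol x_d)$ and

$$F(\boldsymbol x)=\boldsymbol\Psi(\boldsymbol x_0\otimes\cdots\otimes\boldsymbol x_d).$$

Note that $\|F(\boldsymbol x)\|\le\sqrt N$.

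**Lemma 5.** *Suppose the formula is unsatisfiable, and let $p=2m$. For every unit vector $\boldsymbol\omega\in E$,*

$$\big(\mathbb E\langle\boldsymbol\omega,F(\boldsymbol x)\rangle^p\big)^{1/p}\le2\sqrt p\cdot1.26^{d+1}.$$

That small contractions make a polynomial behave like a Gaussian is a familiar principle (Nualart and Peccati, 2005; Latała, 2006). We give a direct proof because the base of the exponential in $d$ matters here.

## 3 LIMITS OF EXTERIOR POINT METHODS

### 3.1 MULTI-VIEW MODELS

The first view will be $\boldsymbol x$, and the second will be a sign vector $\boldsymbol z\in E$. Suppose for now that the formula is satisfiable. A hidden state $h=(\sigma_1,\dots,\sigma_d)$ consists of independent honest labelings. It determines one vector in each block:

$$\boldsymbol a_0=\boldsymbol u_{\sigma_1},\qquad \boldsymbol a_i=\boldsymbol v_{\sigma_i}\otimes\boldsymbol u_{\sigma_{i+1}}\quad(0<i<d),\qquad \boldsymbol a_d=\boldsymbol v_{\sigma_d}.$$

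With $\boldsymbol a=\boldsymbol a_0\otimes\cdots\otimes\boldsymbol a_d$, define

$$W(\boldsymbol x,\boldsymbol z)=\mathbb E_h\left[\prod_{i=0}^d\frac{(1+\langle\boldsymbol a_i,\boldsymbol x_i\rangle)^4}{10}\cdot\frac{(1+\langle\boldsymbol a,\boldsymbol z\rangle)^2}{2}\right]. \tag{5}$$

The even powers make each term a product of nonnegative functions of the two views. Their low degree lets us compute $W$ without a satisfying assignment.

**Lemma 6.** *From any formula one can compute, in time $k^{o(1)}$, a rational polynomial $W$ that equals (5) whenever the formula is satisfiable. In that case the following hold on sign vectors.*

a. *$W$ is a sum of at most $k$ products $f(\boldsymbol x)g(\boldsymbol z)$ of nonnegative functions, and $W\le N^3$.*

b. *For independent uniform $\boldsymbol x,\boldsymbol z$, we have $\mathbb EW=1+o(1)$ and $\mathbb E[W(\boldsymbol x,\boldsymbol z)\langle F(\boldsymbol x),\boldsymbol z\rangle]\ge4\cdot1.5^d$.*

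#### 3.1.1 The Reduction

We obtain an explicit distribution by sampling $n$ symbols for each view.

---

**Algorithm 1** *From a formula to a two-view distribution*

**Input:** A formula as in Proposition 2, and an integer $n$ with $k^2\le n\le2^m$

**Output:** An $n\times n$ probability matrix

1. Draw independent uniform $\boldsymbol x^{(1)},\dots,\boldsymbol x^{(n)}$ and $\boldsymbol z^{(1)},\dots,\boldsymbol z^{(n)}$.
2. Set $T_{ij}=\langle F(\boldsymbol x^{(i)}),\boldsymbol z^{(j)}\rangle$ and $W_{ij}=W(\boldsymbol x^{(i)},\boldsymbol z^{(j)})$.
3. If $\sum_{ij}W_{ij}\le0$, return $\boldsymbol I/n$. Otherwise let $\boldsymbol P$ be the matrix $(W_{ij})$ divided by this sum.
4. If every entry of $\boldsymbol P$ lies in $[0,2N^3/n^2]$ and $\langle\boldsymbol P,\boldsymbol T\rangle\ge1.5^d$, return $\boldsymbol P$. Otherwise return $\boldsymbol I/n$.

---

The difference between $1.5$ in Lemma 6 and $1.26$ in Lemma 5 gives the main theorem. It uses no complexity assumption.

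**Theorem 7.** *Algorithm 1 runs in time $\mathrm{poly}(n)$. With probability $1-o(1)$, its output $\boldsymbol P$ has the following properties.*

a. *If the formula is satisfiable, then $\boldsymbol P$ is exactly a valid two-view model with at most $k$ states, and its entries are at most $k/n^2$.*

b. *If the formula is unsatisfiable, then every signed model for $\boldsymbol P$ with at most $n/k$ states and error at most $1/k$ has mass greater than $1.1^{m^\delta}$.*

**Corollary 8.** *Assume Almost-ETH. Fix $\gamma\in(0,1)$, and let $c=\gamma/20$ and $\kappa=2^{(\log n)^{1-c}}$. No randomized algorithm running in time $n^{(\log n)^{1-\gamma}}$ solves the following problem with probability $2/3$.*

> *Given the exact distribution of a valid two-view model with at most $n$ symbols per view and at most $\kappa$ states, return a signed model with at most $n/\kappa$ states, error at most $1/\kappa$, and mass at most $2^{(\log n)^c}$.*

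*The same holds for three views, even if the input includes an exact signed decomposition whose three factor matrices have full column rank. Both statements also hold for relative Frobenius error.*

To exclude polynomial time for some $c>0$, it is enough to assume that 3SAT has no randomized $2^{m^{1/2+\alpha}}$-time algorithm for some $\alpha>0$. The proof is the same, with $4c<\alpha$. The corollary also covers learners that use samples, since samples can be drawn from the input.

A three-view decomposition with full column rank is unique up to scaling and order, and simultaneous diagonalization recovers it (Leurgans et al., 1993). The spectral stage therefore succeeds on these instances, and the difficulty lies in the second stage.

The hidden *valid* model need not have linearly independent columns, as in the reduced-rank setting of Siddiqi et al. (2010). Requiring independence does not help if the moments are only approximate and no condition number is assumed. Indeed, valid two-view models with independent columns are dense when $k\le n$.

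To summarize, the worst-case obstacle cannot be removed by a better initialization, different penalties, or polynomially many extra states. An efficient method must give up the fit, move far from the valid set, or use $n^{1-o(1)}$ states.

### 3.2 HIDDEN MARKOV MODELS

An *observable representation* of an HMM consists of real vectors $\boldsymbol b_0,\boldsymbol b_\infty$ and a real matrix $\boldsymbol B_i$ for each symbol. It gives the probability of $i_1,\dots,i_t$ as $\boldsymbol b_\infty^\top\boldsymbol B_{i_t}\cdots\boldsymbol B_{i_1}\boldsymbol b_0$. The obstacle already appears in the first two observations.

**Corollary 9.** *Assume Almost-ETH, and let $\gamma,\kappa$ be as in Corollary 8. Suppose we are given an exact observable representation, of dimension at most $\kappa$, of a valid HMM with $n$ symbols and at most $\kappa$ states. No randomized algorithm running in time $n^{(\log n)^{1-\gamma}}$ finds, with probability $2/3$, a valid HMM with at most $n/\kappa$ states that matches the law of the first two observations to $\ell_1$ error $1/\kappa$.*

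## 4 CONCLUSION

An SVD compresses any two-view model with $k$ states into a signed model of the same size. Under a subexponential hardness assumption for 3SAT, we showed that this compression cannot efficiently be made valid, or even roughly valid. This holds at accuracy $n^{-o(1)}$ and for every number of states up to $n^{1-o(1)}$. A guarantee on the fit of exterior point methods must therefore use more than the existence of a small valid model and an accurate spectral solution.

The result has three limitations. It is not an NP-hardness result, it does not cover constant error, and it leaves a gap between the mass we exclude and the mass $k$ attained by the SVD.

## Appendix

**Proof of Lemma 3.**

(a) Set the blank share cells to 0, and sum the shares to obtain an assignment. Suppose all cells of clause $e$ are labeled. Its rows and columns then describe a single table, and its left cells use the shares stored on the right. Summing the table by rows and by columns gives $\sum_J\pi_{e,J}=0$, so the clause is satisfied. Each of the at least $\varepsilon m$ violated clauses therefore has a blank cell, and a cell belongs to at most $\Delta$ clauses.

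(b) For each clause, designate its first row outside $S$. Such a row exists because $B>24$. Consider this experiment:

1. Draw all shares independently and uniformly.
2. Draw all undesignated rows independently and uniformly among rows of sum 0.
3. Fill the designated row of clause $e$ so that column $J$ sums to $\pi_{e,J}$.

Restrict the result to $S$. The restriction depends on $O(|S|)$ random bits, so its probabilities can be computed by enumeration.

Conditional on the shares, honest tables are also generated by steps 2 and 3. In that case the designated row automatically sums to 0. In both experiments, the labels on $S$ are the same function of the undesignated rows and the shares that appear in $S$. At most $3\cdot24<B$ shares of each variable appear in $S$, so these shares are independent and uniform in both experiments. The distributions agree. □

**Proof of Lemma 4.**

(a) The unit vector

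$$\boldsymbol\phi=\bigotimes_{\text{left cells }C}\frac{\boldsymbol e_{\text{blank}}+\theta\boldsymbol e_{\sigma(C)}}{\sqrt{1+\theta^2}}$$

lies in $V_L$. Its squared entries describe a random partial labeling in which each cell is labeled independently with probability $\theta^2/(1+\theta^2)$.

There are $O(m)$ neighborhoods, each of constant size, so this labeling fails to be 2-sparse with probability $O(\theta^6m)=o(1)$. By Markov's inequality, its size exceeds $s$ with probability $O(1/\log m)$. It is therefore admissible with probability $\rho=1-o(1)$.

The vector $\boldsymbol u_\sigma$ is a multiple of the restriction of $\boldsymbol\phi$ to admissible coordinates. Extending it by zeros gives

$$\langle\boldsymbol u_\sigma,\boldsymbol\Pi_L\boldsymbol u_\sigma\rangle\ge\langle\boldsymbol u_\sigma,\boldsymbol\phi\rangle^2=\rho\|\boldsymbol u_\sigma\|^2=1-o(1).$$

Also $\|\boldsymbol u_\sigma\|_\infty\le\|\boldsymbol\phi\|_\infty/\sqrt\rho=e^{-\Omega(\theta^2m)}$. The same bounds hold for $\boldsymbol v_\sigma$. Since $\sigma$ has no conflicts, $\boldsymbol D$ fixes $\boldsymbol u_\sigma\otimes\boldsymbol v_\sigma$, and (a) follows.

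(b) Projection and restriction to admissible coordinates do not increase norms. It therefore suffices to consider unit vectors $\boldsymbol u\in V_L$ and $\boldsymbol v\in V_R$. Draw $X$ and $Y$ independently with probabilities $\boldsymbol u(X)^2$ and $\boldsymbol v(Y)^2$. We must bound the probability $\beta$ that they do not conflict.

Fix the entries of $X$ at all cells but one. The corresponding slice $\boldsymbol y$ of $\boldsymbol u$ lies in the hyperplane (3), so $\theta^2\boldsymbol y(\text{blank})^2\le q\sum_a\boldsymbol y(a)^2$. The remaining cell is thus blank with conditional probability at most $(1+\theta^2/q)^{-1}$. By the chain rule, $X$ is blank on a given set $Z$ of left cells with probability at most $(1+\theta^2/q)^{-|Z|}$. The same holds for $Y$.

Draw $t$ independent copies of each of $X$ and $Y$. Let $G$ be the event that none of the $t^2$ pairs conflict. Two applications of Jensen's inequality give

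$$\Pr[G]\ge\big(\Pr[Y\text{ conflicts with none of }X_1,\dots,X_t]\big)^t\ge\beta^{t^2}.$$

On $G$, choose one of the available labels for each cell that is labeled in some copy. This is a conflict-free partial labeling. By Lemma 3a, at least $\varepsilon m/\Delta$ cells are blank in every copy. A union bound over this set of cells gives

$$\Pr[G]\le2^{O(m)}(1+\theta^2/q)^{-t\varepsilon m/\Delta}.$$

For a suitable $t=O(\theta^{-2})$, the right side is at most $e^{-m}$. Hence $\beta\le e^{-m/t^2}=e^{-\Omega(m^{2\delta})}$. Taking a square root proves (b). □

**Proof of Lemma 5.**

View $\mathcal A=\boldsymbol\Psi^\top\boldsymbol\omega$ as a tensor with one mode for each block. Then $\|\mathcal A\|_F\le1$ and $\langle\boldsymbol\omega,F(\boldsymbol x)\rangle=\mathcal A(\boldsymbol x_0,\dots,\boldsymbol x_d)$.

*Flattenings.* Split the blocks into two nonempty groups. We claim that the resulting matrix flattening of $\mathcal A$ has operator norm at most $\lambda$. Some copy of $\boldsymbol\Phi$ links blocks in different groups. Write unit vectors on the two groups as

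$$\boldsymbol y=\sum_i\boldsymbol u_i\otimes\boldsymbol e_i,\qquad \boldsymbol y'=\sum_j\boldsymbol v_j\otimes\boldsymbol e'_j,$$

where $\boldsymbol u_i,\boldsymbol v_j$ belong to the two factors of that link, and $\boldsymbol e_i,\boldsymbol e'_j$ are orthonormal bases of the remaining factors. The other copies of $\boldsymbol\Phi$ are contractions, so Lemma 4b gives

$$\|\boldsymbol\Psi(\boldsymbol y\otimes\boldsymbol y')\|^2\le\sum_{i,j}\|\boldsymbol\Phi(\boldsymbol u_i\otimes\boldsymbol v_j)\|^2\le\lambda^2.$$

This proves the claim.

*Gaussian moments.* Replace the sign vectors by independent standard Gaussian vectors $\boldsymbol g_i$. By Wick's formula, $\mathbb E\,\mathcal A(\boldsymbol g_0,\dots,\boldsymbol g_d)^p$ is a sum over choices of one perfect matching of $[p]$ for each block. Each choice defines a multigraph on $p$ vertices. Its term is obtained by placing a copy of $\mathcal A$ at every vertex and contracting along the edges.

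Call a vertex *paired* if all its edges go to one neighbor. That neighbor is then also paired, and the two form a component. Suppose exactly $j$ vertices are not paired. Each has two distinct neighbors, and lies between them with probability $1/3$ in a random ordering of the vertices. Some ordering therefore has at least $j/3$ vertices with both an earlier and a later neighbor.

Contract the vertices in this order. At each stage we hold a tensor indexed by the edges leaving the processed vertices. Processing the next vertex applies a flattening of $\mathcal A$ to the edges entering it, and the identity to the other edges. This multiplies the Euclidean norm by at most 1. If the vertex has both earlier and later neighbors, the factor is at most $\lambda$. The term therefore has absolute value at most $\lambda^{j/3}$.

There are $\binom pj$ choices of the unpaired vertices. The paired vertices have one common matching, with at most $p^{(p-j)/2}$ choices. The unpaired vertices have $d+1$ matchings, with at most $p^{j(d+1)/2}$ choices. Thus

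$$\mathbb E\,\mathcal A(\boldsymbol g_0,\dots,\boldsymbol g_d)^p\le\big(\sqrt p+p^{(d+1)/2}\lambda^{1/3}\big)^p\le(\sqrt p+1)^p.$$

The last step uses $d\log p=O(m^\delta\log m)=o(m^{2\delta})$.

*Return to signs.* Let $\boldsymbol x_i$ be the vector of signs of $\boldsymbol g_i$. By multilinearity,

$$\mathbb E[\mathcal A(\boldsymbol g_0,\dots,\boldsymbol g_d)\mid\boldsymbol x]=(2/\pi)^{(d+1)/2}\mathcal A(\boldsymbol x_0,\dots,\boldsymbol x_d).$$

Jensen's inequality and $\sqrt{\pi/2}<1.26$ complete the proof. □

**Proof of Lemma 6.**

Expanding (5) in coordinates gives at most $(N+1)^2\prod_i(\dim E_i+1)^4\le N^{12}$ terms. For each $j$, a term contains at most six coordinates of $\boldsymbol u_{\sigma_j}$ and at most six of $\boldsymbol v_{\sigma_j}$.

By (2), the product of these coordinates is a known rational number times the indicator that $\sigma_j$ extends a list of at most twelve admissible labelings. Their cells form a 24-sparse set of size at most $12s$. Lemma 3b therefore computes the expectation, and independence lets us multiply over $j$. This procedure is defined for every formula. It takes time $N^{O(1)}2^{O(s)}\mathrm{poly}(m)=k^{o(1)}$.

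(a) The polynomials averaged in (5) lie in a space of dimension at most $N^{12}$. By Carathéodory's theorem, $W$ is a convex combination of at most $N^{12}+1\le k$ of them. Each is a product of nonnegative functions of the two views.

On sign vectors, the factor for block $i$ is at most $(1+\sqrt{\dim E_i})^4/10\le(\dim E_i)^2$. The last factor is at most $N$. Hence $W\le N^3$.

(b) Fix $h$. By Lemma 4a and the choice of normalization, there is $\eta=e^{-\Omega(\theta^2m)}$ with $\|\boldsymbol a_i\|=1-O(\eta)$ and $\|\boldsymbol a_i\|_\infty^2\le\eta$. For $t=\langle\boldsymbol a_i,\boldsymbol x_i\rangle$, direct expansion gives

$$\mathbb Et^2=\|\boldsymbol a_i\|^2,\qquad \mathbb Et^4=3\|\boldsymbol a_i\|^4-2\|\boldsymbol a_i\|_4^4,$$

$$\mathbb E[t\boldsymbol x_i]=\boldsymbol a_i,\qquad \mathbb E[t^3\boldsymbol x_i]=3\|\boldsymbol a_i\|^2\boldsymbol a_i-2\boldsymbol a_i^{\circ3},$$

where $\boldsymbol a_i^{\circ3}$ is the entrywise cube. Terms of odd total degree vanish. Therefore

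$$\mathbb E\frac{(1+t)^4}{10}=1+O(\eta),\qquad \Big\|\mathbb E\frac{(1+t)^4\boldsymbol x_i}{10}-1.6\,\boldsymbol a_i\Big\|=O(\eta).$$

The last factor in (5) has mean $1+O(d\eta)$, and its product with $\boldsymbol z$ has mean $\boldsymbol a$. It follows that $\mathbb EW=1+O(d\eta)$. By Lemma 4a, $\langle\boldsymbol\Psi\boldsymbol a,\boldsymbol a\rangle\ge0.99^d$, so

$$\mathbb E[W\langle F(\boldsymbol x),\boldsymbol z\rangle]\ge1.6^{d+1}\big(0.99^d-O(d\eta)\big)\ge4\cdot1.5^d.$$

The last step uses $d=o(\theta^2m)$. □

**Proof of Theorem 7.**

The running time follows from (4) and Lemma 6. Note that $|T_{ij}|\le N$.

(a) By Lemma 6a, the variables $W_{ij}$ and $W_{ij}T_{ij}$ have absolute value at most $N^4$. Terms in different rows and different columns are independent. Both averages over $(i,j)$ therefore have variance at most $2N^8/n=o(1)$.

By Lemma 6b and Chebyshev's inequality, with probability $1-o(1)$ the first average lies in $[1/2,2]$ and the second is at least $2\cdot1.5^d$. All checks in Algorithm 1 then pass. By Lemma 6a, $\boldsymbol P$ is a sum of at most $k$ nonnegative rank-one matrices, and normalizing their factors gives a valid model. Its entries are at most $2N^3/n^2\le k/n^2$.

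(b) Suppose first that the output is $\boldsymbol I/n$. The entrywise $\ell_1$ norm dominates the nuclear norm, so every matrix of rank at most $n/k$ has error at least $1-1/k>1/k$. There is then nothing to prove. It remains to treat outputs that pass the checks.

*Spread weights have small means.* Let $\boldsymbol y_1,\dots,\boldsymbol y_n$ be independent copies of a random vector $\boldsymbol y\in\mathbb R^N$. Assume that $\|\boldsymbol y\|\le\sqrt N$, and that $\mathbb E\langle\boldsymbol\omega,\boldsymbol y\rangle^p\le\beta^p$ for every unit $\boldsymbol\omega$, where $p=2m$ and $\beta\ge1$. We claim that, with probability $1-o(1)$,

$$\Big\|\sum_i\alpha_i\boldsymbol y_i\Big\|\le10\beta\quad\text{whenever }\|\boldsymbol\alpha\|_1\le1\text{ and }\|\boldsymbol\alpha\|_\infty\le N^{-2}. \tag{6}$$

For a fixed $\boldsymbol\omega$, Markov's inequality gives $\Pr[|\langle\boldsymbol\omega,\boldsymbol y\rangle|>4\beta]\le4^{-p}\le n^{-2}$. At least $N$ samples exceed this threshold with probability at most $\binom nNn^{-2N}\le n^{-N}$. Take a $1/2$-net of the unit sphere with at most $5^N$ points. With probability at least $1-(5/n)^N$, every direction in the net has fewer than $N$ such samples. Each of these directions then satisfies

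$$\Big|\Big\langle\boldsymbol\omega,\sum_i\alpha_i\boldsymbol y_i\Big\rangle\Big|\le4\beta+N\cdot N^{-2}\sqrt N\le5\beta.$$

The norm is at most twice the maximum over the net, which proves (6).

Apply (6) to the vectors $F(\boldsymbol x^{(i)})$, using Lemma 5. Apply it also to the vectors $\boldsymbol z^{(j)}$, for which Khintchine's inequality allows $\beta=\sqrt p$. Assume from now on that both conclusions hold.

*Few states cannot concentrate on many symbols.* Let $\boldsymbol Q=\sum_hw_h\boldsymbol u_h^1\otimes\boldsymbol u_h^2$ have at most $n/k$ states and error at most $1/k$. Discard zero terms and rescale each factor to have $\ell_1$ norm 1. The mass is then $\sum_h|w_h|$.

Call row $i$ *heavy* if $|\boldsymbol u_h^1(i)|>N^{-2}$ for some $h$, and define heavy columns similarly. There are at most $nN^2/k$ of each. Let $\boldsymbol T'$ be $\boldsymbol T$ with all heavy rows and columns set to zero.

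Every row and column of $\boldsymbol P$ sums to at most $2N^3/n$, so the removed entries have total probability at most $4N^5/k$. By (4),

$$\langle\boldsymbol Q,\boldsymbol T'\rangle\ge\langle\boldsymbol P,\boldsymbol T\rangle-\frac{4N^6}{k}-\frac Nk\ge1.5^d-1.$$

On the other hand, with the inner sums restricted to indices that are not heavy, (6) gives

$$\langle\boldsymbol Q,\boldsymbol T'\rangle=\sum_hw_h\Big\langle\sum_i\boldsymbol u_h^1(i)F(\boldsymbol x^{(i)}),\ \sum_j\boldsymbol u_h^2(j)\boldsymbol z^{(j)}\Big\rangle\le400m\cdot1.26^{d+1}\sum_h|w_h|.$$

Since $1.5/1.26>1.19$ and $d\ge m^\delta$, the mass exceeds $1.1^{m^\delta}$. □

**Proof of Corollary 8.**

Take $\delta=c$ and $\log n=\lceil m^{1/2+4\delta}\rceil$. Since $\delta<1/20$,

$$\kappa=k^{\omega(1)},\qquad(\log n)^c=o(m^\delta),\qquad(\log n)^{2-\gamma}=O(m^{1-\gamma/10}). \tag{7}$$

*Two views.* Apply Proposition 2 and Algorithm 1, and run the supposed algorithm on $\boldsymbol P$ for its allotted time. Accept if it returns a model with at most $n/k$ states, error at most $1/k$, and mass at most $1.1^{\lfloor m^\delta\rfloor}$. These conditions can be checked directly.

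By Theorem 7 and (7), satisfiable formulas are accepted with probability at least $2/3-o(1)$, and unsatisfiable formulas with probability $o(1)$. The total time is $2^{O(m^{1-\gamma/10})}$ with $m=O(m_0\operatorname{polylog}m_0)$. This contradicts Almost-ETH.

*Three views.* Let $\boldsymbol J$ be the all-ones matrix, and put $\boldsymbol P'=(\boldsymbol P+\boldsymbol J/n^2)/2$. Compute a rank factorization $\boldsymbol P'=\sum_{j=1}^r\boldsymbol y_j\otimes\boldsymbol y'_j$, and reject if $r>k+1$. For a rational $\zeta\in(0,1)$, define

$$\mathcal M=\sum_{j=1}^r\boldsymbol y_j\otimes\boldsymbol y'_j\otimes\Big(\frac{1-\zeta}{r}\boldsymbol 1+\zeta\boldsymbol e_j\Big).$$

All three factor matrices have rank $r$, and summing out the third view gives $\boldsymbol P'$. We can also write

$$\mathcal M=\frac{1-\zeta}{2r}\boldsymbol P\otimes\boldsymbol 1+\sum_{j=1}^r\Big(\frac{1-\zeta}{2rn^2}\boldsymbol J+\zeta\,\boldsymbol y_j\otimes\boldsymbol y'_j\Big)\otimes\boldsymbol e_j.$$

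Choose $\zeta$ so that $\zeta\|\boldsymbol y_j\|_\infty\|\boldsymbol y'_j\|_\infty\le(1-\zeta)/(2rn^2)$ for all $j$. Each bracket is then a positive multiple of a matrix

$$\boldsymbol J+\boldsymbol y\otimes\boldsymbol y'=\tfrac12(\boldsymbol 1+\boldsymbol y)\otimes(\boldsymbol 1+\boldsymbol y')+\tfrac12(\boldsymbol 1-\boldsymbol y)\otimes(\boldsymbol 1-\boldsymbol y')$$

with $\|\boldsymbol y\|_\infty,\|\boldsymbol y'\|_\infty\le1$. In the satisfiable case, $\mathcal M$ is therefore a valid model with at most $k+2r\le\kappa$ states.

Given a model for $\mathcal M$, sum out its third view to obtain $\boldsymbol Q$. This increases neither error nor mass. If $\boldsymbol Q$ has mass $g$, then $2\boldsymbol Q-\boldsymbol J/n^2$ is a model for $\boldsymbol P$ with one more state, twice the error, and mass $2g+1$. By (7), it passes the same acceptance test.

*Frobenius error.* In the satisfiable case, $\|\boldsymbol P\|_F\le k/n$ and $\|\mathcal M\|_F\le\|\boldsymbol P'\|_F\le k/n$. By Cauchy–Schwarz, relative Frobenius error $1/\kappa$ implies $\ell_1$ error at most $k\sqrt{k+1}/\kappa=o(1/k)$ in both settings. The acceptance test again applies. □

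**Proof of Corollary 9.**

Take $\boldsymbol P$ as in the preceding proof, and consider the process that emits independent pairs with law $\boldsymbol P$, one after another. In the satisfiable case, it is a valid HMM with at most $2k$ states. State $(h,1)$ emits from $\boldsymbol u_h^1$ and moves to $(h,2)$. That state emits from $\boldsymbol u_h^2$ and moves to $(h',1)$ with probability $w_{h'}$. The initial state is $(h,1)$ with probability $w_h$.

Compute a rank factorization $\boldsymbol P=\sum_{j=1}^r\boldsymbol y_j\otimes\boldsymbol y'_j$, and reject if $r>k$. An observable representation on the basis $\boldsymbol e_0,\dots,\boldsymbol e_r$ is given by

$$\boldsymbol b_0=\boldsymbol e_0,\qquad \boldsymbol B_i\boldsymbol e_0=\sum_j\boldsymbol y_j(i)\boldsymbol e_j,\qquad \boldsymbol B_i\boldsymbol e_j=\boldsymbol y'_j(i)\boldsymbol e_0\quad(j\ge1),$$

with $\boldsymbol b_\infty(0)=1$ and $\boldsymbol b_\infty(j)=\sum_i\boldsymbol y'_j(i)$.

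Run the supposed algorithm on this representation. In any valid HMM, the first two observations are conditionally independent given the first state. The output therefore gives a valid two-view model for $\boldsymbol P$ with at most $n/\kappa$ states and error at most $1/\kappa$. The acceptance test of Corollary 8 then decides satisfiability, a contradiction. □
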